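# The critical gain of the nabla fractional gradient algorithm with fixed memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the implicit nabla Caputo gradient algorithm of order $0<\alpha<1$ still converges on nonconvex objectives when its memory is cut to $K$ steps. The objectives are continuously differentiable, bounded below and $\mu$-weakly convex, and the step size is $\rho$. The critical value of $\rho\mu$, below which the gradient always tends to zero, is determined asymptotically as $K\to\infty$. The answer changes at the Littlewood–Salem–Izumi constant $\alpha_0=0.30844\ldots$. For $\alpha>\alpha_0$ the critical value tends to $2^\alpha$. For $\alpha\le\alpha_0$ it is asymptotic to an explicit constant times $K^{-\alpha}$. For these orders every fixed step size admits a persistent oscillation on one quartic objective once the memory is long enough, although the gradient tends to zero under unlimited memory whenever $\rho\mu<2^\alpha$. Three examples illustrate the results.

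## 1. Introduction

A fractional difference depends on the whole past of a sequence, so implementations commonly keep only a window of fixed length [1]. It is therefore important to know which stability properties survive the truncation.

The Lyapunov method suggests that little is lost. Wei, Chen, Liu and Wang [2] proved five Lyapunov inequalities for the Caputo, Riemann–Liouville and Grünwald–Letnikov nabla differences. They noted that these remain valid with fixed memory, for every order in $(0,1)$. Continuous time results are available for general convex Lyapunov functions [3, 4] and for short memory equations [5]. The last example of [2] is a full memory gradient algorithm applied to a nonconvex function. Its fixed memory version is

$$ {}_{k-K}^{\quad\ \mathrm C}\nabla_k^\alpha x(k)=-\rho f'(x(k)),\qquad k\ge0, \tag{1}$$

where $f'$ is the gradient of $f$ and $\rho>0$. For which step sizes does (1) converge on every objective with a given amount of nonconvexity?

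Convex Lyapunov functions cannot settle this, because the objective may have several wells. With full memory one uses the positive definiteness of the kernel, or an augmented energy [6, 7]. However, truncation can destroy positive definiteness. Fixed memory systems are known to admit periodic solutions [8], and gradient flows have been studied under small memory perturbations [9]. The convergence results in [10, 11] concern different algorithms, in which the fractional operator acts on the objective or on past gradients. None of these works gives the convergence threshold of (1), and I am not aware of an earlier determination of it.

The threshold turns out to depend on the root $\alpha_0=0.30844\ldots$ in $(0,1)$ of

$$\int_0^{3\pi/2}t^{-\alpha}\cos t\,dt=0. \tag{2}$$

This is the Littlewood–Salem–Izumi constant [12, 13]. Its role in the positivity of cosine sums is well known [14, 15], and that theory suggests the easier case $\alpha>\alpha_0$ below. The main difficulty is the case $\alpha\le\alpha_0$.

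The contributions, for $C^1$ objectives that are bounded below and $\mu$-weakly convex, are as follows.

i) The critical value of $\rho\mu$ is found for every order, with its exact leading constant as $K\to\infty$. A positive bound valid for all memory lengths exists if and only if $\alpha>\alpha_0$.

ii) For orders just below $\alpha_0$, $\rho<1$ and large $K$, an oscillation on a quartic objective is shown to attract an open set of initial histories. Moreover, when all dimensions are allowed, the critical value is unchanged if only constant initial histories are admitted.

iii) The collapse of the critical value is shown to be absent both under unlimited memory and under the fixed memory Grünwald–Letnikov definition. In the latter case the objective acquires a quadratic bias.

Section 2 collects definitions and two lemmas. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

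## 2. Preliminaries

Throughout, $0<\alpha<1$, $K\ge1$ is an integer and $\nabla x(k)=x(k)-x(k-1)$. Define $w_j$ by $(1-z)^{\alpha-1}=\sum_{j\ge0}w_jz^j$. This sequence is positive, decreasing and convex, with $w_0=1$ and

$$w_j=\frac{\Gamma(j+1-\alpha)}{\Gamma(1-\alpha)\,j!}=\frac{j^{-\alpha}}{\Gamma(1-\alpha)}\bigl(1+O(j^{-1})\bigr). \tag{3}$$

**Definition 1** ([2], formulas (80)–(82)). The Caputo difference with fixed memory is

$${}_{k-K}^{\quad\ \mathrm C}\nabla_k^\alpha x(k)=\sum_{j=0}^Kw_j\nabla x(k-j)=x(k)-\sum_{j=1}^{K+1}p_jx(k-j), \tag{4}$$

where $p_j=w_{j-1}-w_j$ for $j\le K$ and $p_{K+1}=w_K$. The Riemann–Liouville difference with fixed memory coincides with (4). The Grünwald–Letnikov difference with fixed memory is $x(k)-\sum_{j=1}^Kp_jx(k-j)$.

The $p_j$ are positive and sum to one. The initial history for (1) is $x(-K-1),\dots,x(-1)$.

**Definition 2.** For $\mu\ge0$, let $\mathcal F_\mu$ be the class of $C^1$ functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, such that $f$ is bounded below and $f+\frac\mu2|x|^2$ is convex. The *critical gain* $\gamma_K(\alpha)$ is the supremum of the numbers $\gamma\ge0$ with the following property: whenever $f\in\mathcal F_\mu$ and $\rho\mu<\gamma$, every solution of (1) satisfies $f'(x(k))\to0$.

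Each step of (1) is solved by any minimizer of $\rho f(x)+\frac12|x-\sum_jp_jx(k-j)|^2$. Solutions therefore exist, and they are unique if $\rho\mu<1$.

The following functions will be used:

$$W_K(z)=\sum_{j=0}^Kw_jz^j,\qquad \Phi_K(z)=(1-z)W_K(z),\qquad \varphi(s)=s\int_0^1u^{-\alpha}e^{-su}\,du,$$

$$P(\xi)=\int_0^1u^{-\alpha}\cos(\xi u)\,du,\qquad R(\xi)=\xi\int_0^1u^{-\alpha}\sin(\xi u)\,du .$$

Thus $\varphi(i\xi)=R(\xi)+i\xi P(\xi)$. For $\xi>0$ one has $P(\xi)=\xi^{\alpha-1}I(\xi)$, where $I(\xi)=\int_0^\xi t^{-\alpha}\cos t\,dt$.

**Lemma 1.** *If $\alpha>\alpha_0$, then $P>0$. If $\alpha\le\alpha_0$, then $P$ has exactly one zero $\omega$ in $[3\pi/2,2\pi)$. For $\alpha<\alpha_0$, one has $\omega>3\pi/2$ and $P$ changes sign from negative to positive at $\omega$. For $\alpha=\alpha_0$, one has $\omega=3\pi/2$ and $P>0$ elsewhere on $[0,\infty)$.*

*Proof.* The function $I$ increases on $[0,\pi/2]$, and its local minima in $(0,\infty)$ are at $\xi_m=3\pi/2+2\pi m$, $m\ge0$. Integration by parts gives

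$$I(\xi_{m+1})-I(\xi_m)=\alpha\int_{\xi_m}^{\xi_{m+1}}\frac{1+\sin t}{t^{1+\alpha}}\,dt>0,\qquad I(2\pi)=\alpha\int_0^{2\pi}\frac{\sin t}{t^{1+\alpha}}\,dt>0 .$$

Hence $3\pi/2$ is the unique minimizer of $I$ on $[\pi/2,\infty)$. Also, $I$ is strictly increasing on $[3\pi/2,2\pi]$. Finally, $(\pi/2)^\alpha I(3\pi/2)$ is strictly increasing in $\alpha$, since $\ln(\pi/(2t))$ and $\cos t$ have the same sign on $(0,3\pi/2)$. So $I(3\pi/2)$ has the sign of $\alpha-\alpha_0$. ∎

For $\alpha\le\alpha_0$, put

$$L=R(\omega)=\omega^\alpha\int_0^\omega t^{-\alpha}\sin t\,dt>0. \tag{5}$$

**Lemma 2.** *For $|z|\le1$,*

$$|\Phi_K(z)-(1-z)^\alpha|\le2w_K,\qquad \operatorname{Re}\Phi_K(z)\ge\cos\tfrac{\alpha\pi}2\,|1-z|^\alpha-2w_K. \tag{6}$$

*As $K\to\infty$, locally uniformly in $s\in\mathbb C$,*

$$\frac{W_K(e^{-s/K})}{Kw_K}\to\int_0^1u^{-\alpha}e^{-su}\,du,\qquad \frac{\Phi_K(e^{-s/K})}{w_K}\to\varphi(s). \tag{7}$$

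*Proof.* The identity

$$(1-z)^\alpha-\Phi_K(z)=w_{K+1}z^{K+1}-\sum_{j>K+1}(w_{j-1}-w_j)z^j$$

gives the first bound. The second follows because $|\arg(1-z)|\le\pi/2$. By (3), the first limit in (7) is a limit of Riemann sums, in which the terms with $j\le\eta K$ contribute $O(\eta^{1-\alpha})$. Multiplication by $K(1-e^{-s/K})$ gives the second limit. ∎

## 3. Main Results

This section first proves a Lyapunov inequality with a free parameter. It then shows that the best choice of the parameter gives the critical gain to leading order.

### 3.1. Lyapunov inequalities

**Theorem 1.** *Let $W(z)=\sum_{j=0}^Kv_jz^j$ be a real polynomial. Let $F$ be $C^1$ and bounded below, with $F+\frac\ell2|x|^2$ convex for some $\ell\in\mathbb R$. Suppose that, for some $\tau\in(0,1]$,*

$$\ell<m(\tau):=\min_{|z|=1}\operatorname{Re}\bigl\{2\tau W(z)+(1-\tau)(1-z)W(z)\bigr\}. \tag{8}$$

*Then there are $c,C>0$ such that every solution of $\sum_{j=0}^Kv_j\nabla x(k-j)=-F'(x(k))$, $k\ge0$, satisfies*

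$$\tau F(x(l))+c\sum_{j=k+1}^l|\nabla x(j)|^2\le\tau F(x(k))+C\sum_{j=k-K}^k|\nabla x(j)|^2,\qquad 0\le k<l. \tag{9}$$

*In particular, $F'(x(k))\to0$. If $F$ is also real analytic and coercive, then $x(k)$ converges.*

*Proof.* i) Write $d_j=\nabla x(j)$, $F_j=F(x(j))$ and $e(k)^2=\sum_{j=k-K}^k|d_j|^2$. Convexity, used at $x(j)$ and at $x(j-1)$, gives

$$F_j-F_{j-1}\le F'(x(j))\cdot d_j+\tfrac\ell2|d_j|^2, \tag{10}$$

$$F_{j-1}-F_j\le-F'(x(j-1))\cdot d_j+\tfrac\ell2|d_j|^2. \tag{11}$$

Add these with weights $(1+\tau)/2$ and $(1-\tau)/2$. For $j\ge1$ the result is

$$\tau(F_j-F_{j-1})\le-d_j\cdot\sum_{i=0}^{K+1}q_id_{j-i},\qquad 2\sum_iq_iz^i=[(1+\tau)-(1-\tau)z]W(z)-\ell .$$

Sum over $k<j\le l$, and put $S=\sum_{k<j\le l}|d_j|^2$ and $4c=m(\tau)-\ell$. By Parseval's identity, the terms with $j-i>k$ contribute at most $-2cS$. The other terms contribute at most $(\sum_i|q_i|)\,e(k)\sqrt S\le cS+Ce(k)^2$. This proves (9). Since $F$ is bounded below, $\sum|d_j|^2<\infty$, and the equation gives $F'(x(k))\to0$.

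ii) The last claim follows by the usual Łojasiewicz argument [16]. By (9), the solution is bounded and $\limsup F_k\le\liminf F_k$, so $F_k$ has a limit $F_\infty$. Apply the Łojasiewicz gradient inequality on a finite cover of the set of limit points. It gives $\vartheta\in[\frac12,1)$ such that, for large $k$,

$$|F_k-F_\infty|^\vartheta\le C_1|F'(x(k))|\le C_2e(k).$$

Let $T_i=\sum_{j>i(K+1)}|d_j|^2$ and $e_i=e(i(K+1))$, so that $e_i^2=T_{i-1}-T_i$. Letting $l\to\infty$ in (9) yields $T_{i-1}^\vartheta\le C_3e_i$ for large $i$. If $e_i\ne0$, then

$$e_i\le C_3\frac{T_{i-1}-T_i}{T_{i-1}^\vartheta}\le\frac{C_3}{1-\vartheta}\bigl(T_{i-1}^{1-\vartheta}-T_i^{1-\vartheta}\bigr).$$

Hence $\sum e_i<\infty$, and so $\sum|d_j|<\infty$. ∎

**Remark 1.** Formulas (10) and (11) use the tangent at the present and at the past state, as do inequalities (16) and (15) of [2], respectively. Combining them amounts to using a first order Zames–Falb multiplier [17]; see [18] for such multipliers in optimization. The method is classical. The point here is that it is asymptotically exact for (1), which rests on the next inequality.

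**Lemma 3.** *If $\alpha<\alpha_0$, there is $\sigma>0$ such that*

$$J(\xi):=P(\xi)+\sigma\,[R(\xi)-L]\ge0\qquad\text{for all }\xi\ge0. \tag{12}$$

*If $\alpha=\alpha_0$, the same holds with $L$ replaced by any $L'\in(0,L)$, with $\sigma$ depending on $L'$.*

*Proof.* Integration by parts gives $\xi P=\sin\xi+B$ and $R=1-\cos\xi+A$, where

$$A(\xi)=\alpha\int_0^\xi\Bigl(\frac\xi t\Bigr)^\alpha\frac{1-\cos t}t\,dt,\qquad B(\xi)=\alpha\int_0^\xi\Bigl(\frac\xi t\Bigr)^\alpha\frac{\sin t}t\,dt .$$

Note that $A'=\alpha R/\xi\ge0$ and $B'=\alpha P$. Also, $R\ge0$ and $R(\xi)\to\infty$.

If $\alpha=\alpha_0$, then $P$ has a positive minimum on the compact set $\{R\le L'\}$, by Lemma 1. Choose $\sigma$ so that $\sigma L'$ is below this minimum. Since $P\ge0$ everywhere, the claim follows. From now on, $\alpha<\alpha_0<1/3$.

i) *Basic estimates.* Let $\operatorname{Si}\xi=\int_0^\xi t^{-1}\sin t\,dt$ and $\operatorname{Cin}\xi=\int_0^\xi t^{-1}(1-\cos t)\,dt$. The only tabulated values needed are

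$$\operatorname{Si}\pi=1.8519\ldots,\qquad\operatorname{Si}2\pi=1.4181\ldots,\qquad\operatorname{Cin}2\pi=2.4376\ldots$$

The function $\operatorname{Si}$ is positive on $(0,\infty)$. The function $2\operatorname{Si}-\operatorname{Cin}$ first increases and then decreases on $[0,2\pi]$, so it is nonnegative there. Since the weight $(\xi/t)^\alpha$ decreases to $1$, integration by parts yields

$$A\ge\alpha\operatorname{Cin},\qquad B\ge\alpha\operatorname{Si},\qquad\text{and}\quad A\le2B\ \text{ on }[0,2\pi].$$

On $[0,2\pi]$ one also has

$$\begin{aligned}A&\le\alpha(2\pi)^{1/3}\Bigl[\operatorname{Cin}2\pi+\int_0^1(t^{-1/3}-1)\tfrac t2\,dt\Bigr]\le4.6\,\alpha,\\ B&\le\alpha(2\pi)^\alpha\Bigl[\operatorname{Si}\pi+\frac\alpha{1-\alpha}\Bigr]\le\alpha(1.9+7.5\alpha).\end{aligned} \tag{13}$$

For the last step, note that $(2\pi)^\alpha[\operatorname{Si}\pi+\alpha/(1-\alpha)]$ is convex in $\alpha$, and check $\alpha=0$ and $\alpha=1/3$.

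Put $\epsilon=2\pi-\omega\in(0,\pi/2)$. Then $B(\omega)=\sin\epsilon$, and so $L=1-\cos\epsilon+A(\omega)\le3\sin\epsilon$. Choose

$$\sigma=\frac{\cos\epsilon}{\omega\sin\epsilon-\alpha L}.$$

Since $\alpha L\le\sin\epsilon$,

$$\frac{\cot\epsilon}\omega\le\sigma\le\frac{\cot\epsilon}{\omega-1}\le\frac{1+\cos\epsilon}{10\sin\epsilon},\qquad\sigma L\le0.6. \tag{14}$$

The third inequality holds because

$$\frac{10\cos\epsilon}{1+\cos\epsilon}=5-5\tan^2\frac\epsilon2\le5-\frac54\epsilon^2\le5.2-\epsilon\le\omega-1.$$

ii) *The range $0\le\xi\le\pi$.* If $\xi\le\pi/2$, then $P\ge2/\pi>\sigma L$, so $J>0$. For $\pi/2\le\xi\le\pi$, use $L\le1+4.6\alpha\le2+1.6\alpha$, $R\ge1-\cos\xi$ and $1+\cos\xi\le\sin\xi$. These give $1-R/L\le(\sin\xi+1.6\alpha)/2$. As $\operatorname{Si}(\xi)/\xi$ decreases on $(0,\pi]$,

$$\sigma(L-R)\le0.3\sin\xi+0.48\,\alpha\le\frac{\sin\xi+\alpha\operatorname{Si}\pi}\pi\le P .$$

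iii) *The range $\xi\ge2\pi$.* Here $\int_{2\pi}^\xi t^{-1-\alpha}\sin t\,dt\ge0$. Also, $P\ge0$ on $[\omega,2\pi]$. Therefore

$$B(\xi)\ge B(2\pi)\ge B(\omega)=\sin\epsilon, \tag{15}$$

$$\xi J(\xi)\ge\sin\xi+\sin\epsilon+\sigma\xi\,[\cos\epsilon-\cos\xi+A(\xi)-A(\omega)]. \tag{16}$$

If $\cos\xi\le\cos\epsilon$, then $\sigma\xi\ge\cot\epsilon$ shows that the right side is at least $[1-\cos(\xi+\epsilon)]/\sin\epsilon\ge0$. If $2\pi\le\xi\le2\pi+\epsilon$, it is at least $\sin\epsilon-10\sigma(1-\cos\epsilon)$, which is nonnegative by (14).

In all remaining cases $\xi\ge4\pi-\epsilon\ge2\omega$. Put

$$u=\ln\frac{\xi}{2\omega}\ge0,\qquad y=\frac1{\sigma\xi},\qquad\nu=y\cot\epsilon .$$

By (16), $J/\sigma\ge A(\xi)-A(\omega)-\kappa$, where

$$\kappa=\sqrt{1+y^2}-\cos\epsilon-y\sin\epsilon=\frac{(1-\nu)^2\sin^2\epsilon}{\sqrt{1+y^2}+\cos\epsilon+y\sin\epsilon}\le(1-\sqrt\nu)^2\sin\epsilon .$$

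The last step uses $\sqrt{1+y^2}\ge(1+\nu)\sin\epsilon$ and $\cos\epsilon+y\sin\epsilon\ge2\sqrt\nu\sin\epsilon$.

By (14), $0.39e^{-u}\le\nu\le1/2$. The function $(1-\sqrt{0.39e^{-u}})^2$ is below $0.15$ at $u=0$, and its derivative is at most $1/4$. Since $\sin\epsilon=B(\omega)$, formula (13) gives

$$\kappa/\alpha\le(1.9+7.5\alpha)(0.15+u/4). \tag{17}$$

On the other hand, $A(\omega)\ge\alpha\operatorname{Cin}\frac{3\pi}2\ge\alpha(\operatorname{Cin}2\pi-\ln\frac43)\ge2\alpha$, and

$$\int_\omega^\xi\frac{\cos t}t\,dt\le\int_{3\pi/2}^{5\pi/2}\frac{\cos t}t\,dt\le\frac2{3\pi}+\frac1{2\pi}<0.38 .$$

Integrating $A'=\alpha(1-\cos t+A)/t$, one obtains

$$\frac{A(\xi)-A(\omega)}\alpha\ge(1+2\alpha)(\ln2+u)-0.38\ge0.31+1.38\alpha+(1+2\alpha)u .$$

This exceeds the right side of (17) coefficient by coefficient. Hence $J\ge0$ on $[2\pi,\infty)$.

iv) *The range $\pi\le\xi\le2\pi$.* Put

$$U=\xi P'=\cos\xi-(1-\alpha)P,\qquad V=\xi R'=\xi\sin\xi+\alpha R,\qquad Z=\xi J'=U+\sigma V.$$

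By the choice of $\sigma$, one has $J(\omega)=Z(\omega)=0$ and $V(\omega)<0$. Differentiation gives

$$UV'-VU'=\xi+\sin2\xi+\alpha R\Bigl(\sin\xi+\frac{\cos\xi}\xi\Bigr)-(1-\alpha)\xi P\Bigl(\cos\xi+\frac{2\sin\xi}\xi+\frac{\alpha R}{\xi^2}\Bigr).$$

On this range $\xi+\sin2\xi\ge\pi$ and $-1\le\xi P\le B$. By (13), $\alpha R\le1.2$ and $(1-\alpha)|\xi P|\le1$. Thus

$$UV'-VU'\ge\pi-1.2\sqrt{1+\pi^{-2}}-\sqrt{1+4\pi^{-2}}-1.2\pi^{-2}>0 .$$

At a zero of $Z$ the left side equals $-VZ'$. Every critical point of $J$ is therefore nondegenerate, and it is a local minimum exactly when $V<0$.

Now $(\xi^{-\alpha}V)'=\xi^{-\alpha}(\sin\xi+\xi\cos\xi)$ changes sign once on $[\pi,2\pi]$, from negative to positive. So $\{V<0\}$ is an interval. All critical points in it are strict local minima, so $\omega$ is the only one. The minimum of $J$ on $[\pi,2\pi]$ is thus attained at $\pi$, $\omega$ or $2\pi$. It is zero by ii) and iii). ∎

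### 3.2. The critical gain

The upper bounds all come from the single objective

$$h(x)=\tfrac14(|x|^2-1)^2,\qquad x\in\mathbb R^2=\mathbb C,$$

which belongs to $\mathcal F_1$.

**Theorem 2.** *Fix $0<\alpha<1$, and let $K\to\infty$. With $L$ as in (5),*

$$\gamma_K(\alpha)\to2^\alpha\quad\text{if }\alpha>\alpha_0,\qquad\qquad K^\alpha\gamma_K(\alpha)\to\frac{L}{\Gamma(1-\alpha)}\quad\text{if }\alpha\le\alpha_0. \tag{18}$$

*The same limits hold if Definition 2 is restricted to coercive real analytic objectives and requires $x(k)$ itself to converge.*

*Proof.* Apply Theorem 1 with $W=W_K$, $F=\rho f$ and $\ell=\rho\mu$. It gives $\gamma_K\ge m(\tau)$ for each $\tau\in(0,1]$, for both versions of the definition. By symmetry, it suffices to take $z=e^{-i\xi/K}$ with $0\le\xi\le\pi K$ in (8). Then $|1-z|\ge2\xi/(\pi K)$.

i) *Lower bound for $\alpha>\alpha_0$.* Take $\tau=1$. For $z\neq1$, write $1-z=2e^{i\phi}\cos\phi$ with $0\le\phi<\pi/2$. Concavity of $\ln\cos$ gives $\cos((1-\alpha)\phi)\ge(\cos\phi)^{1-\alpha}$. Also, $\cos((1-\alpha)\phi)\ge\sin\frac{\alpha\pi}2$. Hence

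$$\operatorname{Re}(1-z)^{\alpha-1}\ge\max\bigl\{2^{\alpha-1},\ \sin\tfrac{\alpha\pi}2\,|1-z|^{\alpha-1}\bigr\}. \tag{19}$$

By (6), $|W_K(z)-(1-z)^{\alpha-1}|\le2w_K/|1-z|$. Consequently, for large $M$,

$$\operatorname{Re}W_K(z)\ge2^{\alpha-1}(1-CM^{-\alpha})\qquad(\xi\ge M),$$

where $C$ depends only on $\alpha$. For $\xi\le M$, formula (7) and Lemma 1 show that $\operatorname{Re}W_K(z)\to\infty$ uniformly. Thus $\liminf\gamma_K\ge2^\alpha$.

ii) *Lower bound for $\alpha\le\alpha_0$.* Fix $L'\in(0,L)$. Lemma 3 provides $\sigma>0$ with $P/\sigma+R\ge L'$. For large $K$, take $\tau=1/(2\sigma K)$. After division by $w_K$, the expression minimized in (8) is

$$\frac{\operatorname{Re}W_K(z)}{\sigma Kw_K}+(1-\tau)\frac{\operatorname{Re}\Phi_K(z)}{w_K}.$$

The first term is uniformly bounded, since $|W_K(z)|\le W_K(1)$. By (3) and (6), the sum therefore exceeds $L$ for $\xi\ge M$, with $M$ independent of $K$. On $[0,M]$ it converges uniformly to $P/\sigma+R$. Since $L'$ is arbitrary, $\liminf\gamma_K/w_K\ge L$.

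iii) *Upper bounds.* Suppose that $\lambda=\Phi_K(e^{-i\theta})$ is real and positive. For every $\rho>\lambda$, the sequence

$$x(k)=re^{ik\theta},\qquad r^2=1-\lambda/\rho, \tag{20}$$

solves (1) with $f=h$, and $|h'(x(k))|=\lambda r/\rho>0$. Hence $\gamma_K\le\lambda$, again for both versions of the definition.

The choice $\theta=\pi$ gives $\gamma_K\le\Phi_K(-1)\to2^\alpha$, which completes the case $\alpha>\alpha_0$. For $\alpha\le\alpha_0$, it suffices to find $\theta_K$ with

$$\operatorname{Im}\Phi_K(e^{-i\theta_K})=0,\qquad K\theta_K\to\omega, \tag{21}$$

since then $\lambda/w_K\to L$ by (7). If $\alpha<\alpha_0$, such $\theta_K$ exist by (7) and the sign change of $P$ at $\omega$.

iv) *The endpoint $\alpha=\alpha_0$.* Here $P$ does not change sign, so the next order term is needed. Put $N=K+1$, $\theta=3\pi/(2N)$ and

$$E(t)=\int_0^t\Bigl(w_{\lfloor u\rfloor}-\frac{u^{-\alpha}}{\Gamma(1-\alpha)}\Bigr)du .$$

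One has

$$\sum_{j<n}w_j=\frac{\Gamma(n+1-\alpha)}{\Gamma(2-\alpha)\Gamma(n)}=\frac{n^{1-\alpha}}{\Gamma(2-\alpha)}\Bigl(1-\frac{\alpha(1-\alpha)}{2n}+O(n^{-2})\Bigr).$$

Together with (3), this shows that $t^\alpha E(t)$ is bounded and tends to $-\alpha/(2\Gamma(1-\alpha))$. Using (2) and $\cos N\theta=0$,

$$\operatorname{Im}\Phi_K(e^{-i\theta})=\theta\int_0^Nw_{\lfloor t\rfloor}\cos\theta t\,dt=\theta\int_0^NE'(t)\cos\theta t\,dt=\theta\int_0^{3\pi/2}E(v/\theta)\sin v\,dv .$$

By dominated convergence, this is asymptotic to

$$-\frac{\alpha\,\theta^{1+\alpha}}{2\Gamma(1-\alpha)}\int_0^{3\pi/2}v^{-\alpha}\sin v\,dv<0 .$$

For each fixed $\eta>0$, formula (7) and Lemma 1 give $\operatorname{Im}\Phi_K(e^{-i(\omega+\eta)/K})>0$ for large $K$. The intermediate value theorem now yields (21). Finally, (3) converts $\gamma_K/w_K\to L$ into (18). ∎

**Corollary 1.** *One has $\inf_K\gamma_K(\alpha)>0$ if and only if $\alpha>\alpha_0$. If $\alpha\le\alpha_0$ and $\rho>0$ are fixed, then for all large $K$ the algorithm (1) with $f=h$ has the nonconvergent solution (20), (21).*

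*Proof.* Since $W_K(1)>0$ and

$$\operatorname{Re}\Phi_K(e^{-i\theta})=\sum_jp_j(1-\cos j\theta)\ge\alpha(1-\cos\theta),$$

one has $m(\tau)>0$ for small $\tau$. So $\gamma_K>0$ for every $K$. The rest follows from Theorem 2 and its proof. ∎

**Remark 2.** The inequalities of [2] hold for every order in $(0,1)$, and so they cannot detect $\alpha_0$. Note also that $\alpha_0$ itself lies on the unfavorable side of the threshold, even though $P\ge0$ there.

The next theorem shows that the threshold is not caused by exceptional initial data.

**Theorem 3.**

*i) There is $\alpha_1<\alpha_0$ with the following property. For fixed $\alpha\in(\alpha_1,\alpha_0)$, fixed $\rho\in(0,1)$ and all large $K$, the circle of initial histories formed by the rotations of (20), (21) attracts a neighborhood of itself. In particular, an open set of initial histories leads to nonconvergence on $h$.*

*ii) For all $\alpha$ and $K$, the value of $\gamma_K(\alpha)$ is unchanged if Definition 2 is restricted to constant initial histories.*

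*Proof.* i) Let $\Psi(s)=\varphi(s+i\omega)+\varphi(s-i\omega)-2L$, so that $\Psi(0)=0$. The first step is to prove that, for $\alpha$ slightly below $\alpha_0$,

$$\operatorname{Re}\bigl[\Psi(s)/s\bigr]>0\qquad(\operatorname{Re}s\ge0). \tag{22}$$

Use the notation of Lemma 3, with $B$ extended as an odd function. Then

$$\operatorname{Im}\Psi(i\xi)=2\cos\epsilon\sin\xi+B(\xi+\omega)+B(\xi-\omega)=2\cos\epsilon\sin\xi+\alpha\int_{\omega-\xi}^{\omega+\xi}P(t)\,dt .$$

By Lemma 1, $\epsilon\to\pi/2$ as $\alpha\uparrow\alpha_0$. There are three ranges of $\xi$.

- Let $0\le\xi\le\pi/2$. For $t\ge\pi$ one has $I(t)\ge I(3\pi/2)\ge-(1-\sin\epsilon)\ge-\cos\epsilon$, and so $P(t)\ge-\cos\epsilon$. Hence $\operatorname{Im}\Psi(i\xi)\ge(4/\pi-2\alpha)\,\xi\cos\epsilon$.
- On $[\pi/2,2\pi]$, the function $\operatorname{Im}\Psi(i\xi)$ converges uniformly as $\alpha\uparrow\alpha_0$. The limit is positive by Lemma 1.
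- For $\xi\ge2\pi$, formula (15) gives $\operatorname{Im}\Psi(i\xi)\ge\sin\epsilon-2\cos\epsilon$, which is positive for $\alpha$ near $\alpha_0$.

So the entire function $\Psi(s)/s$ has positive real part on the imaginary axis. By the Riemann–Lebesgue lemma, it tends to zero at infinity in the closed right half-plane. The minimum principle proves (22).

Since $\rho<1$, the algorithm defines a smooth map on histories. In the frame rotating with angle $\theta=\theta_K$ per step, the circle in question consists of fixed points. Substitute $x(k)=e^{ik\theta}(r+u(k))$ and linearize in $(u,\bar u)$. With $z$ denoting the backward shift, the characteristic polynomial is

$$\Delta(z)=(a_++\rho r^2)(a_-+\rho r^2)-\rho^2r^4,\qquad a_\pm(z)=\Phi_K(e^{\mp i\theta}z)-\lambda .$$

The nonzero eigenvalues of the linearized map are the reciprocals of the zeros of $\Delta$, with the same multiplicities. Note that $\Delta(1)=0$.

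By (6) and (21), there is $M$ such that $\operatorname{Re}a_\pm>0$ whenever $|z|\le1$, $|1-z|\ge M/K$ and $K$ is large. At these points $|a_\pm+\rho r^2|>\rho r^2$, so $\Delta\ne0$. The other points of the closed disc have the form $e^{-s/K}$ with $\operatorname{Re}s\ge0$ and $|s|\le2M$. By (7),

$$\Delta(e^{-s/K})/w_K\to\rho\,\Psi(s)$$

locally uniformly. Hurwitz's theorem and (22) show that, for large $K$, the only zero of $\Delta$ in the closed disc is a simple zero at $1$.

The eigenvalue $1$ corresponds to the tangent of the circle, and all other eigenvalues have modulus less than one. A compact manifold of fixed points with this property attracts a neighborhood [19].

ii) Let $f\in\mathcal F_\mu$, let $x$ be a solution with $f'(x(k))\not\to0$, and let $\eta>0$. It suffices to reproduce $x(k)$, $k\ge0$, from a constant history, using one more variable and an objective in $\mathcal F_{\mu+\eta}$.

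Set $\tilde x(k)=x(k)$ for $k\ge0$ and $\tilde x(k)=0$ for $k<0$. Then $\tilde x$ satisfies (1) with $f'(x(k))$ replaced by $f'(x(k))+b_k$, where $b_k=0$ for $k>K$.

Let $y$ solve (1) for the scalar objective $y^2/2$, with $y(k)=1$ for $k<0$. Then $\nabla y(0)<0$, and $(1+\rho)\nabla y(k)=\sum_jp_j\nabla y(k-j)$ for $k\ge1$. Hence $y$ is strictly decreasing on $k\ge0$. Put $\delta=\min_{0\le i\le K}[y(i)-y(i+1)]$.

Choose a smooth function $\chi$ on $\mathbb R^{n+1}$ that equals $1$ near the origin and is supported in the ball of radius $\delta/2$. For $\Lambda>0$, let $X(k)=(\tilde x(k),\Lambda y(k))$ and

$$\tilde f(x,y)=f(x)+\frac{y^2}2+\sum_{i=0}^K\chi\Bigl(\frac{(x,y)-X(i)}\Lambda\Bigr)\,b_i\cdot(x-\tilde x(i)).$$

For every $k\ge0$, the gradient of the last sum at $X(k)$ is $(b_k,0)$. So $X$ solves (1) for $\tilde f$, with the constant history $(0,\Lambda)$. That sum has compact support and Hessian $O(1/\Lambda)$. Thus $\tilde f\in\mathcal F_{\mu+\eta}$ for large $\Lambda$. ∎

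### 3.3. Natural extension

Two other operators considered in [2] have no threshold order of this kind.

**Theorem 4.** *Let $0<\alpha<1$ and $f\in\mathcal F_\mu$.*

*i) If the left side of (1) is replaced by the fixed memory Grünwald–Letnikov difference and $\rho\mu<1$, then $\rho f'(x(k))+w_Kx(k)\to0$, for every $K$.*

*ii) If it is replaced by the full memory Caputo difference $\sum_{j=0}^kw_j\nabla x(k-j)$ and $\rho\mu<2^\alpha$, then $f'(x(k))\to0$.*

*Proof.* i) The operator equals $\sum_{j=0}^Kv_j\nabla x(k-j)+w_Kx(k)$, where $v_j=w_j-w_K$. Extended by zero, the sequence $v_j$ is convex. Two summations by parts express $v_0+2\sum_{j\ge1}v_j\cos j\theta$ as a nonnegative combination of Fejér kernels. Hence $m(1)\ge v_0=1-w_K$. Apply Theorem 1 with $F=\rho f+\frac12w_K|x|^2$ and $\ell=\rho\mu-w_K$.

ii) Let $D_l(z)=\sum_{k=0}^l\nabla x(k)z^k$. Sum (10) over $0\le j\le l$, with $F=\rho f$ and $\ell=\rho\mu$. This gives

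$$\frac1{2\pi}\int_{|z|=1}\Bigl[\operatorname{Re}(1-z)^{\alpha-1}-\frac{\rho\mu}2\Bigr]|D_l|^2\,|dz|\le\rho\,[f(x(-1))-\inf f].$$

By (19), $D_l$ is bounded in $L^2$ with the integrable weight $|1-z|^{\alpha-1}$. Let $D$ be a weak limit point. Then $(1-z)^{\alpha-1}D$ is integrable, and its $k$-th Fourier coefficient is $-\rho f'(x(k))$. The Riemann–Lebesgue lemma completes the proof. ∎

**Remark 3.** Part ii) is the standard positive kernel argument (compare [6]) and is included for contrast. Together with Corollary 1, it shows that for $\alpha\le\alpha_0$ convergence with unlimited memory does not carry over to long finite windows. Part i) shows that the three definitions, which share the same Lyapunov inequalities in [2], behave differently on nonconvex problems. The two fixed memory operators differ only by the term $w_Kx(k-K-1)$.

## 4. Illustrative Examples

The decimals in this section are rounded and are not used in any proof.

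**Example 1.** For $K=1$ one has $W_1(z)=1+(1-\alpha)z$. Both $m(1)$ and $\Phi_1(-1)$ equal $2\alpha$. The lower and upper bounds therefore agree, and $\gamma_1(\alpha)=2\alpha$.

**Example 2.** For $\alpha=1/5$ and $K=3$, the weights are $(p_1,\dots,p_4)=(0.2,\,0.08,\,0.048,\,0.672)$. With $c=\cos\theta$ and $0<\theta<\pi$, the number $\Phi_3(e^{-i\theta})$ is real when

$$5.376c^3+0.192c^2-2.528c+0.152=0 .$$

The root $c\approx0.0609$ gives $\lambda\approx0.424$. For $\rho=1/2$, the solution (20) rotates forever on the circle of radius $0.39$, with $|h'|\approx0.33$. With the same step size and unlimited memory, the gradient tends to zero from every initial value.

**Example 3.** Theorem 2 gives the following asymptotic gains.

| $\alpha$ | $\omega$ | $L$ | $\gamma_K(\alpha)$ as $K\to\infty$ |
|---|---|---|---|
| $0.1$ | $6.10$ | $0.29$ | $0.27\,K^{-0.1}$ |
| $0.2$ | $5.78$ | $0.72$ | $0.62\,K^{-0.2}$ |
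| $\alpha_0$ | $3\pi/2$ | $1.93$ | $1.47\,K^{-\alpha_0}$ |
| $0.31$ | – | – | $1.24$ |
| $0.8$ | – | – | $1.74$ |

The order $0.8$ is the one used in [2]. In the last two rows, the whole range $\rho\mu<1$, where each step is uniquely solvable, is safe for large $K$.

## 5. Conclusions

The critical gain of the implicit fixed memory Caputo gradient algorithm on weakly convex objectives has been determined to leading order for long memory. It tends to $2^\alpha$ above the Littlewood–Salem–Izumi constant. At and below that constant it decays like $K^{-\alpha}$, with an explicit coefficient. In both cases a Lyapunov inequality built from two tangent inequalities is matched by an oscillation on one quartic function. Three questions remain open: the exact gain for general finite $K$, the full range of orders for which the oscillation attracts, and the transition when $\alpha\to\alpha_0$ and $K\to\infty$ together.
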